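\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{A complexity dichotomy for total least squares\\ with linearly structured errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrulefill

\begin{abstract}
The mixed least squares-total least squares (MTLS) problem, in which some columns are exact, can be solved by a singular value decomposition. We study which other error structures admit an efficient global solution. To every linear structure we attach an integer $\rho$, the least number of Kronecker products and signed rank-one terms needed to reproduce the covariance of the residual; MTLS has $\rho=1$. For rational input with $m$ rows and one right-hand side, the problem can be solved in time $m^{O(1+\rho^8)}$ times a polynomial in the input length. Conversely, consider any structure that is square or satisfies a regularity condition, which holds for all elementwise weights and all positive definite covariances. A deterministic polynomial-time reduction encodes clique problems of size $\Omega(\rho^{1/160})$ in the data alone, leaving the structure unchanged. This hardness concerns the optimal value to polynomially many digits, and the data need not share the structure of the errors. In particular, for a class of patterns of exact entries that is closed under permutations and submatrices, total least squares is polynomial-time solvable if the patterns have boundedly many distinct rows, and NP-hard otherwise.

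\medskip
\textbf{Keywords}~~total least squares; mixed least squares-total least squares; linear structure; exact entries; Kronecker product; computational complexity.
\end{abstract}
\hrulefill

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$ with $m>n$, and suppose that $Ax\approx b$ is to be fitted when both sides contain errors. The total least squares (TLS) model \cite{gv} seeks the smallest correction of $C=[A,\ b]$, in the Frobenius norm, that makes the system consistent. In applications the errors usually have structure: some entries are exact, some are more accurate than others, and several may be copies of one measurement. Put $N=n+1$. An \emph{error structure} is a list $\cS=(S_1,\dots,S_q)$ of $m\times N$ matrices. With $S(\alpha)=\sum_l\alpha_lS_l$, the corresponding TLS problem is
\begin{equation}\label{tls}
\tau=\inf_{\alpha,x}\ \|\alpha\|^2\quad\text{subject to}\quad (C+S(\alpha))z=0,\qquad z=\begin{bmatrix}x\\-1\end{bmatrix}.
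\end{equation}
We write $\tau_0$ for the infimum when every $z\neq0$ is allowed. This is the squared structured distance from $C$ to rank deficiency.

If the first $n_1$ columns are exact and the others have independent errors of equal variance, then (\ref{tls}) is the mixed least squares-total least squares (MTLS) problem. It amounts to minimizing
\begin{equation}\label{mtls}
\frac{\|Ax-b\|^2}{1+x^TWx},\qquad W=\diag(O_{n_1},I_{n-n_1}).
\end{equation}
Liu, Zhang and Shen \cite{lzs} derived first order perturbation results and Kronecker-product-free condition numbers from this quotient. They also allowed the perturbations of the data to have an arbitrary linear structure, while the estimator remained the MTLS solution. The estimator that itself respects the structure is (\ref{tls}). This raises the question of how far its efficient solution extends beyond (\ref{mtls}).

Several tractable cases are known. Exact columns were treated by Golub, Hoffman and Stewart \cite{ghs}, errors confined to a submatrix by Demmel \cite{de}, and restricted TLS by Van Huffel and Zha \cite{vz}, all by variants of the singular value decomposition (SVD). Beck \cite{beck} reduced a matrix-restricted problem to a univariate minimization, and Beck and Ben-Tal \cite{bb} solved a block circulant problem. General weights and structures are handled by local optimization or convex relaxation \cite{mv,um,ms,ggps}; see \cite[Section 6]{np} for a recent survey. On the negative side, it is NP-hard to decide whether an affine space of matrices contains a singular matrix \cite{bfs}, \cite[Section 6]{np}. There the structure is built to suit the instance, so the result says nothing about a structure that an application prescribes. Weighted approximation by matrices of \emph{small} rank has a separate theory \cite{gg,rsw}, in which the rank of the weight matrix serves as a parameter \cite{rsw}. In TLS the rank is lowered only by one. We know of no earlier classification for (\ref{tls}), even for patterns of exact entries.

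In this paper we show that one integer governs the complexity of (\ref{tls}). This \emph{structure rank} $\rho(\cS)$ counts the terms needed to write the error covariance as a sum of Kronecker products and signed rank-one matrices, as far as the residual can detect (Definition \ref{def:rank}). For rational input we prove the following.
\begin{itemize}
\item For every structure, (\ref{tls}) is solvable in time $m^{O(1+\rho^8)}$ times a polynomial in the input length (Theorem \ref{thm:easy}). No genericity condition is needed.
\item For every \emph{admissible} structure, any clique problem of size at most a constant times $\rho^{1/160}$ can be encoded in the data $C$ in deterministic polynomial time (Theorem \ref{thm:hard}). Square structures, elementwise weights and positive definite covariances are all admissible. Some such hypothesis is necessary unless P${}={}$NP (Example \ref{ex:tall}).
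\item For elementwise weights, $\rho$ is polynomially equivalent to the rank of the matrix of variances. A class of patterns of exact entries, closed under permutations and submatrices, is tractable if its patterns have boundedly many distinct rows and NP-hard otherwise (Theorem \ref{thm:pattern}).
\end{itemize}
The hardness results concern computing $\tau$ or $\tau_0$ to polynomially many digits, which cannot be improved in this generality (Example \ref{ex:diag}). They allow arbitrary data $C$, not necessarily in the span of $\cS$. The exponents are not optimized, and the algorithm is not proposed as a practical method.

We close this section with notation and conventions. The symbol $\|\cdot\|$ denotes the 2-norm, $X^\dagger$ the Moore--Penrose inverse, $e_i$ a coordinate vector, and $X\succeq0$ positive semidefiniteness. The list of transposes $S_l^T$ is written $\cS^T$. Structures of any shape may occur, but (\ref{tls}) is only posed for $m\geq N\geq2$. All algorithms are deterministic, all input is rational with total binary length $L$, and time means bit operations. The problem depends on $\cS$ only through the covariance matrix $\sum_l\vect(S_l)\vect(S_l)^T$. Every rational positive semidefinite covariance is covered: take an $LDL^T$ factorization and use binary expansions to write each pivot as a short sum of rational squares.

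\section{The structure rank}

Define
\[
G(z)=[S_1z,\dots,S_qz],\qquad \Gamma(z)=G(z)G(z)^T,\qquad \beta(u,z)=G(z)^Tu,
\]
and the biquadratic form $T(u,z)=\|\beta(u,z)\|^2=u^T\Gamma(z)u$. Thus $\Gamma(z)$ is the covariance of $S(\alpha)z$ when $\alpha$ is white noise. The polarization
\[
T(u,u';z,z')=\tfrac12\big(\beta(u,z)^T\beta(u',z')+\beta(u',z)^T\beta(u,z')\big)
\]
is symmetric in $u,u'$ and in $z,z'$, and $T(u,u';z,z)=u^T\Gamma(z)u'$. Let
\[
f(z)=\min\{\|\alpha\|^2:\ G(z)\alpha=-Cz\}\in[0,\infty].
\]
Then $\tau$ is the infimum of $f$ over $z_N=-1$. We use the following standard form of variable projection; compare \cite{um}.

\begin{lemma}\label{lem:psd}
For $\theta\geq0$, we have $f(z)\leq\theta$ if and only if $\theta\Gamma(z)-Czz^TC^T\succeq0$.
\end{lemma}
\begin{proof}
Necessity is the Cauchy--Schwarz inequality. Conversely, the matrix inequality forces $Cz\in\range\Gamma(z)$, so $f(z)=(Cz)^T\Gamma(z)^\dagger Cz$. Testing it on $\Gamma(z)^\dagger Cz$ gives $f(z)^2\leq\theta f(z)$.
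\end{proof}

\begin{definition}\label{def:rank}
A \emph{decomposition} of $\cS$ with $r_1+r_2$ terms is an identity
\begin{equation}\label{dec}
\Gamma(z)=\sum_{i=1}^{r_1}(z^TQ_iz)P_i+\sum_{i=1}^{r_2}\sigma_i(K_iz)(K_iz)^T\qquad(z\in\R^N)
\end{equation}
with real symmetric $P_i,Q_i$, real $m\times N$ matrices $K_i$, and $\sigma_i=\pm1$. The \emph{structure rank} $\rho=\rho(\cS)$ is the least possible value of $r_1+r_2$.
\end{definition}

For instance, (\ref{dec}) holds if the covariance matrix equals $\sum Q_i\otimes P_i+\sum\sigma_i\vect(K_i)\vect(K_i)^T$. An equivalent form of (\ref{dec}) is
\[
T(u,z)=\sum_i(u^TP_iu)(z^TQ_iz)+\sum_i\sigma_i(u^TK_iz)^2.
\]
Hence $\rho(\cS^T)=\rho(\cS)\leq\min(m,N)^2$. We next introduce a certificate that $\rho$ is large.

\begin{definition}
An \emph{$s$-frame} of $\cS$ consists of $u_1,\dots,u_s\in\R^m$ and $z_1,\dots,z_s\in\R^N$ such that
\begin{itemize}
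\item[(F1)] the vectors $\beta(u_i,z_j)$, $1\leq i,j\leq s$, are linearly independent;
\item[(F2)] the linear forms $T(u_i,u_j;z_1,\cdot\,)$, $1\leq i\leq j\leq s$, are linearly independent.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:lower}
If some vectors satisfy {\rm(F2)}, then $\rho\geq(s+1)/2$.
\end{lemma}
\begin{proof}
Polarizing a decomposition shows that the forms in (F2) lie in the span of the row vectors $z_1^TQ_i$ and $u_j^TK_i$. Therefore $s(s+1)/2\leq r_1+sr_2\leq s(r_1+r_2)$.
\end{proof}

To obtain a converse, we search for a frame by changing a few coordinates at a time. If the search stops without one, it yields a polynomial identity.

\begin{lemma}\label{lem:search}
Let $\mathcal M(\xi)$ be a matrix whose entries are rational polynomials of degree at most three in a vector $\xi$. In polynomial time one can find an integer point $\xi^0$ and either certify that $\mathcal M(\xi^0)$ has full column rank, or find a rational polynomial vector $\kappa(\xi)$ with $\kappa(0)\neq0$ such that $\mathcal M(\xi^0+\xi)\kappa(\xi)$ has no terms of degree at most three.
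\end{lemma}
\begin{proof}
Let there be $k$ columns. Start at the origin and keep all coordinates in $\{0,\dots,3k\}$. As long as changing at most three coordinates increases the rank, make such a change. After at most $k$ changes we reach a point $\xi^0$, where the rank is $r$, say. Suppose that $r<k$.

Each minor of order $r+1$ has degree at most $3k$. It vanishes on a grid of side $3k+1$ in each coordinate flat of dimension at most three through $\xi^0$, and hence on the whole flat. Its expansion at $\xi^0$ therefore has no terms of degree at most three.

Take an $r\times r$ submatrix that is nonsingular at $\xi^0$ and append one further column. Let $\kappa(\xi)$ consist of the signed maximal minors of this $r\times(r+1)$ matrix at $\xi^0+\xi$, padded with zeros. Then $\kappa(0)\neq0$, and each entry of $\mathcal M(\xi^0+\xi)\kappa(\xi)$ is zero or, up to sign, a minor of order $r+1$. Only the terms of $\kappa$ of degree at most three are needed, and these are found by interpolation on the same flats.
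\end{proof}

\begin{theorem}\label{thm:structure}
Given $\cS$ and $s\geq2$, one can compute in time $(L+s)^{O(1)}$ either a rational $s$-frame of $\cS$ or of $\cS^T$, or a rational decomposition of $\cS$ with at most $8s^4$ terms.
\end{theorem}
\begin{proof}
By a \emph{product} we mean a quadratic form in $u$ times a quadratic form in $z$, or a product of two bilinear forms in $(u,z)$. The latter is a difference of two squares. So for a decomposition it suffices to write $T$ as a sum of at most $4s^4$ rational products. Below, $\kappa^{gh}$ denotes the part of $\kappa$ of degree $g$ in $u$ and degree $h$ in $z$.

\emph{Step 1: condition} (F1). Apply Lemma \ref{lem:search} to the matrix with columns $\beta(u_i,z_j)$, all the vectors being variable. Suppose that it returns $\kappa$. After renumbering, $\kappa_{11}(0)\neq0$. Replace $u_1$ by $u_1+u$ and $z_1$ by $z_1+z$, and keep the other vectors fixed. The terms of bidegree $(1,1)$ give
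\[
-\kappa_{11}^{00}\beta(u,z)=\sum_i\kappa_{i1}^{10}(u)\beta(u_i,z)+\sum_j\kappa_{1j}^{01}(z)\beta(u,z_j)+\sum_{i,j}\kappa_{ij}^{11}(u,z)\beta(u_i,z_j).
\]
The inner product of any two of these $s^2+2s$ summands is a product. Thus $T=\|\beta\|^2$ is a sum of $(s^2+2s)^2\leq4s^4$ products, and we are done.

We may therefore assume that we have vectors satisfying (F1). They also satisfy (F1) for $\cS^T$, with their roles exchanged. Suppose that a later step finds vectors satisfying (F2) for $\cS$ or $\cS^T$. Join the two tuples by a line, filling in missing vectors with zeros. A minor certifying (F1) times a minor certifying (F2) is a nonzero polynomial of degree at most $5s^2$ on this line. Trying $5s^2+1$ points then gives a frame. So we may assume that every later use of Lemma \ref{lem:search} returns a vector $\kappa$.

\emph{Step 2: a fixed slice.} Fix a rational $w\in\R^N$ and apply Lemma \ref{lem:search} to the columns $T(u_i,u_j;w,\cdot\,)$, $i\leq j$, with the $u_i$ variable. Regard $\kappa$ as a symmetric $s\times s$ matrix and choose $c\in\Q^s$ with $c^T\kappa(0)c\neq0$. Replace each $u_i$ by $u_i+c_iu$. The terms of degree two in $u$ give
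\[
-(c^T\kappa^{00}c)\,T(u,u;w,z)=2\sum_i(\kappa^{10}(u)c)_i\,T(u_i,u;w,z)+\sum_{i,j}\kappa^{20}_{ij}(u)\,T(u_i,u_j;w,z).
\]
Consequently, for any linear form $\ell$ and linear maps $X,Y$, the form $\ell(z)T(Xu,Xu;w,Yz)$ is a sum of at most $s+s(s+1)/2\leq2s^2$ products. The same argument for $\cS^T$ treats $\ell(u)T(w,Xu;Yz,Yz)$ for a fixed rational $w\in\R^m$.

\emph{Step 3: a variable slice.} Apply Lemma \ref{lem:search} to the columns $T(u_i,u_j;z_1,\cdot\,)$, now with $z_1$ variable as well. Choose $c$ as before, replace $u_i$ by $u_i+c_iu$ and $z_1$ by $z_1+z$, and take the terms of bidegree $(2,1)$. Evaluating the resulting linear form at $z$ gives
\begin{align*}
-(c^T\kappa^{00}c)\,T(u,z)={}&\sum_{i,j}\kappa^{20}_{ij}(u)\,T(u_i,u_j;z,z)+2\sum_i(\kappa^{11}(u,z)c)_i\,T(u_i,u;z_1,z)\\
&+2\sum_i(\kappa^{10}(u)c)_i\,T(u_i,u;z,z)+(c^T\kappa^{01}(z)c)\,T(u,u;z_1,z)\\
&+\sum_{i,j}\kappa^{21}_{ij}(u,z)\,T(u_i,u_j;z_1,z).
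\end{align*}
The right side of the first line is a sum of at most $2s^2$ products. The other two lines vanish when $u$ and $z$ lie in the subspaces
\[
\{u:\kappa^{10}(u)c=0\},\qquad \{z:\ c^T\kappa^{01}(z)c=0,\ T(u_i,u_j;z_1,z)=0\text{ for all }i,j\}.
\]
Their codimensions are at most $s$ and $1+s(s+1)/2\leq s^2$. Let $X$ and $Y$ be rational projectors onto them. Then $T(Xu,Yz)$ is a sum of at most $2s^2$ products. Write $u-Xu=\sum_{k\leq s}\ell_k(u)w_k$ and $z-Yz=\sum_{k\leq s^2}\ell'_k(z)w'_k$. We have
\[
T(u,z)=T(Xu,Yz)+\sum_k\ell_k(u)\,T(w_k,u+Xu;Yz,Yz)+\sum_k\ell'_k(z)\,T(u,u;w'_k,z+Yz).
\]
Step 2 applies to each term of the two sums. In total there are at most $2s^2(1+s+s^2)\leq4s^4$ products.
\end{proof}

\begin{remark}
Theorem \ref{thm:structure} belongs to a line of results stating that a polynomial whose derivatives have small rank has small rank itself \cite{kz,ah}. Differentiating an identity to obtain a decomposition is used in \cite{cm}, and local search over a few coordinates in \cite{bjp}. What we need here is a version that allows only quadratic factors, has polynomial bounds, and is algorithmic over $\Q$.
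\end{remark}

\section{Complexity of the structured TLS problem}

\subsection{Structures of small rank}

In (\ref{mtls}) the objective is a function of two quadratic forms. For any decomposition (\ref{dec}), a weaker statement holds: a level of $f$ is determined by a few quadratic forms, whose matrices depend on a few parameters. Put
\[
K_0=C,\qquad t(z)=(z^TQ_iz)_{i\leq r_1},\qquad P(t)=\sum_it_iP_i.
\]

\begin{lemma}\label{lem:forms}
Fix $z^*$, and let $P=P(t(z^*))$ and $\Pi=I-PP^\dagger$. Suppose that $z^TBz=z^{*T}Bz^*$ for every $B$ in the list
\begin{equation}\label{list}
Q_i\quad(i\leq r_1),\qquad K_i^TP^\dagger K_j,\quad K_i^T\Pi K_j\quad(0\leq i\leq j\leq r_2).
\end{equation}
Then $f(z)=f(z^*)$.
\end{lemma}
\begin{proof}
Let $\theta>0$, $X=[K_0z,\dots,K_{r_2}z]$ and $\Delta=\diag(-1/\theta,\sigma_1,\dots,\sigma_{r_2})$. By Lemma \ref{lem:psd}, $f(z)\leq\theta$ exactly when $P+X\Delta X^T$ has no negative eigenvalue. In an orthonormal basis write $P=\diag(P',0)$ with $P'$ nonsingular, and let $X_2$ be the second block of rows of $X$. Take the Schur complements of $-\Delta^{-1}$ and of $P'$ in $\left[\begin{smallmatrix}P&X\\X^T&-\Delta^{-1}\end{smallmatrix}\right]$. If $n_-$ counts negative eigenvalues, we obtain
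\[
n_-(-\Delta^{-1})+n_-(P+X\Delta X^T)=n_-(P')+n_-\left(\begin{bmatrix}0&X_2\\X_2^T&-\Delta^{-1}-X^TP^\dagger X\end{bmatrix}\right).
\]
The matrix $X_2^TX_2=X^T\Pi X$ determines $X_2$ up to a left orthogonal factor. So the right side is the same for $z$ and $z^*$. This holds for every $\theta>0$, which proves the lemma.
\end{proof}

Add $e_Ne_N^T$ to the list (\ref{list}) and replace each matrix by its symmetric part. There are now
\[
\nu=r_1+(r_2+1)(r_2+2)+1
\]
matrices. For arbitrary $t$ and $\eta\neq0$, let $B_1(t,\eta),\dots,B_\nu(t,\eta)$ be the same list with $P=P(t)$, with $P^\dagger$ replaced by $(P^2+\eta^2I)^{-1}P$, and with $\Pi$ replaced by $\eta^2(P^2+\eta^2I)^{-1}$. These matrices are rational in $(t,\eta)$. For fixed $t$ they tend to the original ones as $\eta\to0$.

Let $D_0=\diag(1,\dots,N)$. For $J\subseteq\{1,\dots,N\}$ with $|J|\leq\nu$, let $E_J$ be the coordinate projector onto $J$, and define
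\[
H=\lambda_0I+\sum_{i=1}^\nu\lambda_i\big(B_i(t,\eta)+\varepsilon D_0^{\,i}\big),\qquad
\psi_J(t,\eta,\varepsilon,\lambda,w)=(H^2+E_J)^{-1}w,
\]
where $w$ is supported on $J$. Thus $\psi_J$ is a rational map in $O(\nu)$ variables. Let $\mathcal Z_J$ be the closure of its image. The next lemma adapts the critical point technique of Barvinok \cite{bar} and of Grigoriev and Pasechnik \cite{gp} to forms that depend on parameters.

\begin{lemma}\label{lem:param}
For every $z^*$ with $z^*_N=-1$, there are $J$ and $z\in\mathcal Z_J$ with $z_N=-1$ and $f(z)=f(z^*)$.
\end{lemma}
\begin{proof}
Put $t=t(z^*)$, fix $\eta>0$, and write $B_i=B_i(t,\eta)$. Consider the set of complex $\zeta$ for which $\lambda_0I+\sum_i\lambda_i(D_0^{\,i}+\zeta B_i)$ has nullity greater than $\nu$ for some complex $\lambda\neq0$. It is Zariski closed, since $\lambda$ ranges over a projective space. It does not contain $0$, since a nonzero polynomial of degree at most $\nu$ has at most $\nu$ roots. Hence it is finite. Choose $\varepsilon\in(0,\eta)$ with $1/\varepsilon$ outside this set.

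Let $z_\eta$ minimize $\|z\|^2$ subject to
\[
z^T(B_i+\varepsilon D_0^{\,i})z=z^{*T}(B_i+\varepsilon D_0^{\,i})z^*\qquad(1\leq i\leq\nu).
\]
Then $\|z_\eta\|\leq\|z^*\|$. The Fritz John condition gives $\lambda\neq0$ with $Hz_\eta=0$, and $\dim\ker H\leq\nu$ by the choice of $\varepsilon$. Choose $J$ with $|J|\leq\nu$ such that no nonzero vector of $\ker H$ vanishes on $J$. Then $H^2+E_J$ is positive definite and $z_\eta=(H^2+E_J)^{-1}E_Jz_\eta$. So $z_\eta\in\mathcal Z_J$.

Let $\eta\to0$ along a sequence on which $J$ is constant and $z_\eta$ converges. The limit $z$ satisfies the hypothesis of Lemma \ref{lem:forms}, and $z_N^2=1$. Since $\mathcal Z_J=-\mathcal Z_J$, we may take $z_N=-1$.
\end{proof}

\begin{theorem}\label{thm:easy}
Given rational $\cS$ and $C$ and an integer $p\geq1$, the following can be done in time $m^{O(1+\rho^8)}(L+p)^{O(1)}$:
\begin{itemize}
\item[\rm(a)] compute $\tau$ and $\tau_0$ exactly, as real algebraic numbers or $\infty$;
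\item[\rm(b)] decide whether the infimum in (\ref{tls}) is attained and, if it is, compute a vector within $2^{-p}$ of an optimal $x$ in the $\infty$-norm.
\end{itemize}
If a rational decomposition (\ref{dec}) is part of the input, the exponent of $m$ is $O(1+r_1+r_2^2)$.
\end{theorem}
\begin{proof}
Run Theorem \ref{thm:structure} for $s=2,3,\dots$. By Lemma \ref{lem:lower}, it returns a decomposition no later than $s=\max(2,2\rho)$. This decomposition has $O(1+\rho^4)$ terms. It therefore suffices to prove the bound $m^{O(\nu)}(L+p)^{O(1)}$ for a given decomposition. The value $\tau_0$ is the minimum of $N$ values of the type $\tau$, one for each choice of the last column, so we consider only $\tau$.

For a compact box $\mathcal B\subset\R^n$ and $\theta\geq0$, let $\Phi_J(\theta,\mathcal B)$ be the following statement:
\begin{quote}
for every $\delta>0$ there is a point $\omega$ in the domain of $\psi_J$ such that $z=\psi_J(\omega)$ is within $\delta$ of $\mathcal B\times\{-1\}$ in the $\infty$-norm and $\theta\Gamma(z)-Czz^TC^T+\delta I\succeq0$.
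\end{quote}
By compactness and Lemma \ref{lem:psd}, it holds exactly when some $z\in\mathcal Z_J\cap(\mathcal B\times\{-1\})$ has $f(z)\leq\theta$.

A symmetric matrix is positive semidefinite exactly when, for each order, the sum of its principal minors of that order is nonnegative. After clearing denominators, $\Phi_J$ thus involves $O(m)$ polynomials of degree $m^{O(1)}$ in $O(\nu)$ variables. They can be computed by interpolation within the stated time. We now use quantifier elimination \cite[Theorem 14.16]{bpr}. Suppose that a formula built from such polynomials has one quantifier block of size $O(\nu)$ and a bounded number of other variables. Then it can be made quantifier-free in time $m^{O(\nu)}$ times a polynomial in the length of its coefficients. The output has $m^{O(\nu)}$ polynomials of degree $m^{O(\nu)}$, and the coefficient length grows by a factor $m^{O(\nu)}$.

There are at most $(N+1)^\nu$ sets $J$. By Lemma \ref{lem:param}, the union over $J$ of the sets
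\[
\{\theta\geq0:\ \Phi_J(\theta,[-R,R]^n)\text{ holds for some }R>0\}
\]
is $[\tau,\infty)$ if the infimum is attained, and $(\tau,\infty)$ otherwise. It is empty if $\tau=\infty$. This gives $\tau$ and decides attainment.

Suppose that the infimum is attained. Eliminate the quantifiers with both $\theta$ and $R$ free, and substitute $\theta=\tau$. Root bounds give an integer $R$ of length $m^{O(\nu)}L^{O(1)}$ such that $\Phi_J(\tau,[-R,R]^n)$ holds for some $J$. Now bisect the box one coordinate at a time, always keeping a closed half on which $\Phi_J(\tau,\cdot)$ holds. Each test is an elimination with $\theta$ free, followed by sign evaluations at $\tau$. After $O(n(p+\log R))$ steps, the box has width at most $2^{-p}$ and contains an optimal $x$.
\end{proof}

\subsection{Structures of large rank}

\begin{definition}
Let $\mathcal R=\sum_l\range S_l$. The structure is \emph{regular} at $z^*$ if $\range G(z^*)=\mathcal R$. It is \emph{admissible} if $m=N$, or if it is given together with a rational $z^*$ with $z_N^*=-1$ at which it is regular.
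\end{definition}

If the errors in $b$ have a nonsingular covariance, the structure is regular at $-e_N$. This covers positive definite covariances, and also the structures of \cite[Section 3.2]{lzs}, where $b$ is unstructured.

The reduction has two stages. First we find $d$-dimensional subspaces on which $T$ is the form $\|a\|^2\|y\|^2$ of ordinary TLS plus a small perturbation of our choice. Then we construct data that confine the problem to these subspaces.

We need a weak algorithmic form of Tverberg's theorem. Much stronger deterministic algorithms, also based on a Forster-type rescaling, appear in \cite{forster}. We include a short proof of the form that we use.

\begin{lemma}\label{lem:tv}
Let $n_0=36d^2D^3$, and let $p_1,\dots,p_{n_0}\in\Q^D$ be nonzero. In polynomial time one can find disjoint nonempty index sets $I_1,\dots,I_d$ and positive rationals $\lambda_i$ such that $\sum_{i\in I_k}\lambda_ip_i$ is independent of $k$.
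\end{lemma}
\begin{proof}
Put $\eta=1/(9d^2D)$ and $K=4/\eta$, so that $n_0=KD^2$. Repeatedly remove from the list a basis of the span of the remaining vectors. We obtain at least $KD$ bases with nested nonzero spans, so $K$ of them have the same span. Keep only these $K$ bases. After discarding redundant coordinates and clearing denominators, we may assume that they are bases of the whole space and consist of integer vectors.

Start with weights $w_i=1$ and let $\Omega=\sum_iw_i^2p_ip_i^T$. While some $i$ satisfies $w_i^2p_i^T\Omega^{-1}p_i>\eta$, halve $w_i$. Each step multiplies $\det\Omega$ by at most $1-3\eta/4$. After $t$ steps, one of the bases has received at most $t/K$ halvings, so $\det\Omega\geq4^{-t/K}\geq e^{-\eta t/2}$. Hence $t\leq(4/\eta)\ln\det\Omega_0$, where $\Omega_0$ is the initial matrix. At termination the vectors $v_i=\Omega^{-1/2}w_ip_i$ satisfy
\[
\sum_iv_iv_i^T=I,\qquad\|v_i\|^2\leq\eta,\qquad\sum_i\|v_i\|^2\leq D.
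\]

For a partition into sets $I_1,\dots,I_d$, put $g_k=\sum_{i\in I_k}v_i-\frac1d\sum_iv_i$ and $H_k=\sum_{i\in I_k}v_iv_i^T$. If each index is assigned independently and uniformly, then
\[
\Psi=\sum_k\big(\eta\|g_k\|^2+\|H_k-I/d\|_F^2\big)
\]
has expectation at most $\sum_i(\eta\|v_i\|^2+\|v_i\|^4)\leq2\eta D$. The method of conditional expectations finds a partition with $\Psi\leq2\eta D$. It uses only the inner products $v_i^Tv_j$, which are rational. For this partition, $\|g_k\|\leq\sqrt{2D}$ and $\|H_k-I/d\|\leq\sqrt2/(3d)$, so $H_k\succeq I/(2d)$. In particular $I_k$ is nonempty, and
\[
|v_i^TH_k^{-1}g_k|\leq2d\sqrt{2\eta D}=2\sqrt2/3<1.
\]
For $i\in I_k$ put $\lambda_i=w_i(1-v_i^TH_k^{-1}g_k)>0$. This number is rational, because the factors $\Omega^{-1/2}$ cancel. Finally,
\[
\sum_{i\in I_k}\lambda_ip_i=\Omega^{1/2}\Big(\sum_{i\in I_k}v_i-g_k\Big)=\frac1d\sum_iw_ip_i.\qedhere
\]
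\end{proof}

For $U\in\R^{m\times d}$ and $Z\in\R^{N\times d}$ satisfying
\begin{equation}\label{round}
\tfrac12\|a\|^2\|y\|^2\leq T(Ua,Zy)\leq\tfrac32\|a\|^2\|y\|^2\qquad(a,y\in\R^d),
\end{equation}
define
\[
\mu(U,Z)=\min_{y\neq0}\ y^T\big(U^T\Gamma(Zy)U\big)^{-1}y.
\]
This is the value $\tau_0$ for the compressed structure $(U^TS_lZ)_l$ with data $I_d$. Fix the constants $c_1=108^4+1$ and $c_0=9c_1^4$.

\begin{theorem}\label{thm:normal}
Let $d\geq2$ and $\rho(\cS)\geq c_0d^{160}$. Then $N\geq d^3$. Given a rational cubic form $\chi$ on $\R^d$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational $\varepsilon\in(0,1)$ and rational matrices $U,Z$ satisfying (\ref{round}) and
\begin{equation}\label{mu}
\Big|\mu(U,Z)-1+\varepsilon\max_{\|y\|=1}y_1\chi(y)\Big|\leq2\delta\varepsilon.
\end{equation}
\end{theorem}
\begin{proof}
Put $D=d(d+1)/2$, $n_0=36d^2D^3$, $M=3Dn_0\leq108d^{10}$ and $s=c_1d^{40}\geq M^4+d$. Since $\rho>8s^4$, Theorem \ref{thm:structure} returns an $s$-frame. By (F1), both $m$ and $N$ are at least $s\geq d^3$. In Steps 1--3 we suppose that the frame belongs to $\cS$.

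\emph{Step 1: the column subspace.} Let $\mathcal U$ be the span of $u_1,\dots,u_M$. By (F2), there are vectors $w_{ij}$ dual to the forms $T(u_i,u_j;z_1,\cdot\,)$, $i\leq j\leq M$. Let $\mathcal W$ be their span. Then every quadratic form on $\mathcal U$ equals $u\mapsto T(u,u;z_1,w)$ for some $w\in\mathcal W$.

Choose linearly independent rational vectors $z'_2,\dots,z'_d$ in the span of $z_2,\dots,z_s$ such that
\begin{equation}\label{kill}
T(u,u';z'_j,w)=0\qquad(u,u'\in\mathcal U,\ w\in\mathcal W,\ 2\leq j\leq d).
\end{equation}
This is possible because at most $M^4$ linear conditions are imposed. Put $z'_1=z_1$ and $Z_0=[z'_1,\dots,z'_d]$. For $u,u'\in\mathcal U$ define the symmetric $d\times d$ matrix
\[
g(u,u')=\big[T(u,u';z'_i,z'_j)\big]_{i,j}.
\]
By (F1), $\beta(u,Z_0y)\neq0$ whenever $u\in\mathcal U$ and $y$ are nonzero. Hence $g(u,u)$ is positive definite for every nonzero $u\in\mathcal U$.

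\emph{Step 2: the row subspace.} We follow the argument by which Knill, Laflamme and Viola \cite{klv} construct quantum codes, with control of the lengths of the numbers. Choose successively nonzero $v_1,\dots,v_{n_0}\in\mathcal U$ with $g(v_i,v_j)=0$ for $i\neq j$. Each new vector must satisfy fewer than $Dn_0=M/3$ homogeneous linear equations in its $M$ coordinates.

These vectors can be kept short. After clearing denominators, let the entries of the matrices $g(u_i,u_j)$ be integers of modulus at most $B$. Suppose that the earlier vectors have integer coordinates of modulus at most $B_*=2^MM^3B$. The equations then have coefficients of modulus at most $MBB_*$. By Siegel's lemma \cite[Lemma 2.9.1]{bg}, they have a nonzero integer solution with coordinates of modulus at most $(M^2BB_*)^{1/2}$. The LLL algorithm \cite{lll}, applied to the lattice of integer solutions, finds one whose coordinates exceed this bound by a factor of at most $2^{M/2}M^{1/2}$. The resulting bound is again $B_*$.

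Apply Lemma \ref{lem:tv} to $p_i=g(v_i,v_i)$, regarded as vectors in $\Q^D$. The common sum $\Lambda$ is positive definite. Let $\widetilde U$ have columns $\tilde u_k=\sum_{i\in I_k}\sqrt{\lambda_i}\,v_i$. Then $g(\tilde u_k,\tilde u_k)=\Lambda$, and $g(\tilde u_j,\tilde u_k)=0$ for $j\neq k$. Write $\Lambda^{-1}=RR^T$ with $R$ lower triangular, and put $\widetilde Z=Z_0R$. We obtain
\[
T(\widetilde Ua,\widetilde Zy)=\|a\|^2\,y^TR^T\Lambda Ry=\|a\|^2\|y\|^2.
\]

\emph{Step 3: the perturbation.} Write $\chi(y)=\sum_jy_j\chi_j(y)$ with quadratic forms $\chi_j$, and put
\[
h(a,y)=y_1\sum_jy_j\chi_j(a).
\]
If $H$ is the sum of the moduli of the coefficients of the $\chi_j$, then $|h(a,y)|\leq H\|a\|^2\|y\|^2$. The linear map $a(u)=\big(g(\tilde u_k,u)_{11}/\Lambda_{11}\big)_{k\leq d}$ is a left inverse of $\widetilde U$. Choose $w_j\in\mathcal W$ with
\[
T(u,u;z_1,w_j)=\chi_j(a(u))/(2R_{11})\qquad(u\in\mathcal U),
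\]
and put $Y=[w_1,\dots,w_d]$. Since $(Ry)_1=R_{11}y_1$, equation (\ref{kill}) gives $2T(\widetilde Ua,\widetilde Ua;\widetilde Zy,Yy)=h(a,y)$. Therefore
\[
T\big(\widetilde Ua,(\widetilde Z+\varepsilon Y)y\big)=\|a\|^2\|y\|^2+\varepsilon h(a,y)+\varepsilon^2T(\widetilde Ua,Yy).
\]
The entries of $\widetilde U,\widetilde Z,Y$ are explicit polynomials of bounded degree in rational numbers of polynomial length and their square roots; for $R$, use a rational $LDL^T$ factorization. So they have at most exponential size and can be approximated to any accuracy in polynomial time. Choose $\varepsilon\leq\delta/(2(H+1)^2)$ of polynomial length such that $\varepsilon T(\widetilde Ua,Yy)\leq\delta/2$ for unit vectors $a,y$. Rounding $\widetilde U$ and $\widetilde Z+\varepsilon Y$ to polynomially many digits gives rational $U,Z$ with
\begin{equation}\label{normal}
\big|T(Ua,Zy)-\|a\|^2\|y\|^2-\varepsilon h(a,y)\big|\leq\delta\varepsilon\|a\|^2\|y\|^2.
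\end{equation}

\emph{Step 4: the value.} If the frame belongs to $\cS^T$, apply Steps 1--3 to $\cS^T$ and exchange the two matrices. This gives (\ref{normal}) with $h(y,a)$ in place of $h(a,y)$. In both cases, for a unit vector $y$ we have $U^T\Gamma(Zy)U=I+E$, where
\[
\|E\|\leq\varepsilon(H+1)\leq\tfrac12,\qquad|y^TEy-\varepsilon y_1\chi(y)|\leq\delta\varepsilon.
\]
This proves (\ref{round}). Since $\|(I+E)^{-1}-I+E\|\leq2\|E\|^2\leq\delta\varepsilon$, it also proves (\ref{mu}).
\end{proof}

\begin{remark}
Over algebraically closed fields, tensors of sufficiently high strength specialize to every tensor of a given size; see \cite{bdde} and the references there. That principle suggested Theorem \ref{thm:normal}, but does not imply it. Here the field is real, the bounds must be polynomial, and $\rho$ can be large even when $T$ has small strength.
\end{remark}

\begin{lemma}\label{lem:lift}
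Let $\cS$ be admissible with $N\geq d^3$ and $d\geq2$. Given rational $U,Z$ satisfying (\ref{round}) and a rational $\gamma\in(0,1)$, one can compute in polynomial time a rational $C$ such that
\[
\mu(U,Z)-\gamma\leq\tau_0\leq\tau\leq\mu(U,Z)+\gamma.
\]
\end{lemma}
\begin{proof}
In the regular case, let $\pi(z)$ be $z_N$ times a minor of $G(z)$ of order $\dim\mathcal R$ that is nonzero at $z^*$. In the square case, let $\pi(z)=z_N$ and $z^*=-e_N$. In both cases $\pi$ is homogeneous of degree at most $m+1$, and $\pi(z^*)\neq0$. So among any $m+2$ values of $\eta$, one has $\pi(Ze_1+\eta z^*)\neq0$.

Add such a multiple $\eta z^*$ to the first column of $Z$. By (\ref{round}), we can take $\eta$ of polynomial length and so small that $\mu$ changes by at most $\gamma/2$ and (\ref{round}) still holds with the constants $1/3$ and $2$. We keep the names $Z$ and $\mu$. Now $\pi(Zy)\not\equiv0$ and $\mu\leq3$, and it suffices to achieve accuracy $\gamma/2$.

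\emph{The data.} The subspace
\[
\{w\in\R^m:\ T(w,Ua;Zy,Zy)=0\text{ for all }a,y\}
\]
has codimension at most $d^3\leq N$. By (\ref{round}), it meets $\range U$ only in $0$. Let $U_1$ consist of $m-N$ linearly independent rational vectors in it. Complete $[U,U_1]$ and $Z$ to nonsingular rational matrices $[U,U_1,U_2]$ and $[Z,Z_2]$. Both $U_2$ and $Z_2$ have $N-d$ columns. For a large integer $\Theta$, define $C$ by
\[
[U,U_1,U_2]^T\,C\,[Z,Z_2]=\begin{bmatrix}I_d&0\\0&0\\0&\Theta I_{N-d}\end{bmatrix}.
\]
For $z=Zy+Z_2\xi$, the constraint $(C+S(\alpha))z=0$ becomes
\begin{equation}\label{blocks}
y+U^TS(\alpha)z=0,\qquad U_1^TS(\alpha)z=0,\qquad\Theta\xi+U_2^TS(\alpha)z=0.
\end{equation}
Below, the constants in $O(1/\Theta)$ and the thresholds on $\Theta$ are at most $2^{L^{O(1)}}$, where $L$ is the length of the input of this lemma. So a suitable $\Theta$ of polynomial length can be fixed in advance. Write $\widetilde G=U^TG(Zy)$ and $\varphi(y)=y^T(\widetilde G\widetilde G^T)^{-1}y$. Thus $\varphi(y)$ is the least value of $\|\alpha\|^2$ subject to $\widetilde G\alpha=-y$, and $\|\widetilde G^\dagger\|\leq\sqrt3/\|y\|$.

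\emph{Lower bound.} Since $\mu\leq3$, it suffices to consider solutions of (\ref{blocks}) with $z\neq0$ and $\|\alpha\|\leq2$. The third equation gives $\|\xi\|=O(1/\Theta)\|y\|$, so we may normalize $\|y\|=1$. The first gives $\widetilde G\alpha=-y+O(1/\Theta)$. Hence $\sqrt\mu\leq\|\alpha\|+O(1/\Theta)$, and $\tau_0\geq\mu-\gamma/2$ for large $\Theta$.

\emph{Upper bound.} Near the unit sphere, $\varphi$ is Lipschitz with an absolute constant. Take a fine rational grid near a unit minimizer, with $m+2$ values in each coordinate. It contains a point $y$ of polynomial length with
\[
\tfrac12\leq\|y\|\leq2,\qquad\varphi(y)\leq\mu+\gamma/4,\qquad\pi(Zy)\neq0.
\]
The algorithm need not find this point. The bound on its length shows that $|(Zy)_N|$ is at least $2^{-L^{O(1)}}$. In the regular case, $G(Zy)$ has range $\mathcal R$, and its least nonzero singular value obeys the same bound. Put
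\[
a=(\widetilde G\widetilde G^T)^{-1}y,\qquad\alpha_0=-\widetilde G^Ta,\qquad r=G(Zy)\alpha_0=-\Gamma(Zy)Ua.
\]
Then $\|\alpha_0\|^2=\varphi(y)<4$ and $U^Tr=-y$. By the choice of $U_1$, we also have $U_1^Tr=0$.

In the regular case, take $\xi=-U_2^Tr/\Theta$ and $z=Zy+Z_2\xi$, so that $Cz=-r$. The matrix $G(z)$ has range inside $\mathcal R$ and differs from $G(Zy)$ by $O(1/\Theta)$. For large $\Theta$ it therefore has range $\mathcal R$, and its least nonzero singular value is at least half that of $G(Zy)$. The vector $r-G(z)\alpha_0$ lies in $\mathcal R$ and is $O(1/\Theta)$. So some $\alpha=\alpha_0+O(1/\Theta)$ satisfies $G(z)\alpha=r=-Cz$.

In the square case, $U_1$ is empty. For $\|\alpha\|\leq3$, the third equation of (\ref{blocks}) has a unique solution $\xi(\alpha)=O(1/\Theta)$, continuous in $\alpha$. The map
\[
\alpha\longmapsto\alpha_0-\widetilde G^\dagger U^TS(\alpha)Z_2\,\xi(\alpha)
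\]
sends this ball into itself. By Brouwer's theorem it has a fixed point $\alpha=\alpha_0+O(1/\Theta)$, and this point satisfies the first equation of (\ref{blocks}).

In both cases $z_N=(Zy)_N+O(1/\Theta)\neq0$. Rescaling $z$ gives $\tau\leq\mu+\gamma/2$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a deterministic polynomial-time algorithm with the following property. Its input is a graph with $n_v$ vertices and $n_e$ edges, an integer $k$ with $2\leq k\leq n_v$, and any admissible structure $\cS$ with
\[
\rho(\cS)\geq c_0d^{160},\qquad d=1+n_v+n_e.
\]
Its output consists of rational data $C=[A,\ b]$ and rational numbers $\theta$ and $\gamma>0$. If the graph has a clique of size $k$, then $\tau_0\leq\tau\leq\theta-\gamma$. Otherwise $\tau\geq\tau_0\geq\theta+\gamma$.

Consequently, let $\cS_1,\cS_2,\dots$ be admissible structures with $\rho(\cS_j)\geq j$ that can be generated in time $j^{O(1)}$. Then it is NP-hard to decide whether $\tau\leq\theta$ for this family, and likewise for $\tau_0$.
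\end{theorem}
\begin{proof}
We use Nesterov's cubic form \cite{nes}. Write $y=(y_1,\xi,w)$, with one coordinate $\xi_i$ for each vertex and one coordinate $w_{ij}$ for each edge, and put $\chi(y)=\sum_{\{i,j\}}\xi_i\xi_jw_{ij}$. Let $\omega$ be the clique number. The Motzkin--Straus theorem \cite{mos} states that the maximum of $\sum_{\{i,j\}}\xi_i^2\xi_j^2$ over unit vectors $\xi$ is $(1-1/\omega)/2$. The maximum of $|y_1|\|\xi\|^2\|w\|$ on the unit sphere is $1/8$. By the Cauchy--Schwarz inequality in $w$,
\[
\max_{\|y\|=1}y_1\chi(y)=h_\omega,\qquad\text{where } h_j=\sqrt{(1-1/j)/128}.
\]
Moreover, $h_k-h_{k-1}\geq1/(32d^2)$. Put $\delta=1/(1000d^2)$ and compute a rational $\bar h$ with $h_{k-1}+4\delta\leq\bar h\leq h_k-4\delta$.

Apply Theorem \ref{thm:normal}, and then Lemma \ref{lem:lift} with $\gamma=\delta\varepsilon$. Both $\tau$ and $\tau_0$ lie within $3\delta\varepsilon$ of $1-\varepsilon h_\omega$. The first assertion follows with $\theta=1-\varepsilon\bar h$. The second follows by taking $j=c_0d^{160}$.
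\end{proof}

\subsection{Weights, exact entries and classes of structures}

Let $V=(v_{ij})$ be a nonnegative $m\times N$ matrix of variances. The elementwise weighted TLS problem minimizes $\sum_{v_{ij}>0}E_{ij}^2/v_{ij}$ over corrections $E$ of $C$ that vanish wherever $v_{ij}=0$. This is (\ref{tls}) with
\[
T(u,z)=\sum_{i,j}v_{ij}u_i^2z_j^2.
\]
A \emph{pattern} is a matrix $V$ with entries in $\{0,1\}$; its zeros mark the exact entries.

\begin{theorem}\label{thm:pattern}
\begin{itemize}
\item[\rm(a)] The structure of a nonzero rational variance matrix $V$ is admissible, and
\[
\tfrac12\sqrt{\rank V}\leq\rho\leq\rank V.
\]
The tasks of Theorem \ref{thm:easy} can be done in time $m^{O(\rank V)}(L+p)^{O(1)}$. Deciding whether $\tau\leq\theta$ is NP-hard for every sequence $V_j$ with $\rank V_j\geq j$ that can be generated in time $j^{O(1)}$.
\item[\rm(b)] Let $\mathcal P$ be a class of patterns closed under permuting and deleting rows and columns. If the number of distinct rows is bounded on $\mathcal P$, then TLS with patterns in $\mathcal P$ is solvable in polynomial time. Otherwise it is NP-hard.
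\end{itemize}
\end{theorem}
\begin{proof}
(a) At $z^*=-(1,\dots,1)^T$, the matrix $\Gamma(z^*)$ is diagonal and carries the row sums of $V$. Its range is $\mathcal R$, so the structure is admissible. A rational rank factorization of $V$ gives (\ref{dec}) with diagonal $P_i,Q_i$, with $r_1=\rank V$ and $r_2=0$. This proves the upper bound on $\rho$ and the running time.

For the lower bound, let $s$ be maximal with $s(s+1)/2\leq\rank V$. Label $s(s+1)/2$ linearly independent rows by the unordered pairs $\{i,j\}$, $1\leq i\leq j\leq s$, and put $u_i=\sum_je_{\{i,j\}}$. The entrywise products $u_i\circ u_j$, $i\leq j$, are linearly independent and supported on these rows. Since $T(u_i,u_j;z^*,z)=-(u_i\circ u_j)^TVz$, condition (F2) holds. Lemma \ref{lem:lower} gives $\rho\geq(s+1)/2\geq\frac12\sqrt{\rank V}$. Hardness now follows from Theorem \ref{thm:hard}.

(b) The rank is at most the number of distinct rows, which settles the first case. For the second we use a theorem of Balogh and Bollob\'as \cite{bab}. For every $j$, a $0/1$ matrix with sufficiently many distinct rows contains, up to permutations, one of three $j\times j$ submatrices: the identity, its complement, or the triangular matrix of ones. One of these types occurs in $\mathcal P$ for infinitely many $j$, and hence for all $j$. Each type is nonsingular for $j\geq2$, so (a) applies.
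\end{proof}

A similar statement holds when entries may share an error, as they do in the structures of \cite[Section 3.2]{lzs}.

\begin{theorem}\label{thm:class}
Let $\mathcal C$ be a class of structures whose matrices $S_l$ have entries in $\{0,\pm1\}$ and pairwise disjoint supports. Suppose that $\mathcal C$ is closed under deleting rows and columns, with zero matrices $S_l$ discarded. If $\rho$ is bounded on $\mathcal C$, then (\ref{tls}) is solvable in polynomial time on $\mathcal C$. If $\rho$ is unbounded, it is not, unless ${\rm NP}\subseteq{\rm P/poly}$.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{thm:easy}. Suppose that $\rho$ is unbounded, and fix $s\geq2$. Take a member with $\rho>36s^4$, so that $m,N>6s^2$. By Theorem \ref{thm:structure}, it or its transpose has an $s$-frame.

The product of two minors certifying (F1) and (F2) is a nonzero polynomial of degree at most $5s^2$ in the coordinates of the frame. It stays nonzero when all coordinates outside one of its monomials are set to zero. The minor for (F2) evaluates the linear forms at no more than $s^2$ coordinate vectors. Hence some $6s^2\times6s^2$ substructure, or its transpose, still has an $s$-frame.

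This substructure belongs to $\mathcal C$, is admissible because it is square, and has $\rho\geq(s+1)/2$. It is described by $s^{O(1)}$ bits. Supplying it as advice to the reduction of Theorem \ref{thm:hard} proves the second assertion.
\end{proof}

\section{Examples}

The following examples locate familiar models in the classification and show that the definitions and hypotheses above are needed.

\begin{example}
For MTLS, $\Gamma(z)=(1+x^TWx)I_m$, so $\rho=1$ and $f$ is the quotient (\ref{mtls}). Adding exact rows only replaces $I_m$ by a projector. The matrix-restricted problem of \cite{beck} has $\rho\leq2$.

Suppose now that the rows have independent errors and fall into $k$ groups, each with its own possibly singular covariance matrix. Then (\ref{dec}) holds with $r_1=k$ and $r_2=0$, and the problem is solvable in time $m^{O(k)}L^{O(1)}$. This covers data merged from $k$ experiments in which different columns are exact.
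\end{example}

\begin{example}
Let $m=N$, and allow all symmetric corrections, measured in the Frobenius norm. Then $\Gamma(z)=\frac12(\|z\|^2I+zz^T)$, so $\rho\leq2$ and the problem is tractable for arbitrary data $C$. The matrices $\Gamma(z)$ span all symmetric matrices, so a decomposition with $r_2=0$ needs $N(N+1)/2$ terms. Thus Kronecker rank alone is not the right invariant, and the second sum in (\ref{dec}) is needed.
\end{example}

\begin{example}\label{ex:diag}
Let $m=N$ and let $\mathbf 1$ be the vector of ones. If the first column is exact, then $\rank V=1$ and we have an MTLS problem. If the diagonal is exact instead, then $V=\mathbf 1\mathbf 1^T-I$ is nonsingular, and Theorem \ref{thm:pattern} shows that the problem is NP-hard. Both patterns have one exact entry in each row.

The problem is also NP-hard for $V=\mathbf 1\mathbf 1^T+2^{-N}I$. Here $\|z\|^2I\preceq\Gamma(z)\preceq(1+2^{-N})\|z\|^2I$, so the SVD gives the optimal value to relative accuracy $2^{-N}$. An exponentially small relative gap in Theorem \ref{thm:hard} is therefore unavoidable, unless P${}={}$NP.
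\end{example}

\begin{example}\label{ex:tall}
Let $N=q^2+1$, $m=qN$ and $S_l=e_l\otimes I_N$. Partition $C$ into square blocks $C_1,\dots,C_q$. The constraint says that $C_lz=-\alpha_lz$ for all $l$, so $z$ is a common eigenvector. There are at most $N$ joint eigenspaces, and they can be computed exactly in polynomial time. To do so, restrict to the largest common invariant subspace on which the $C_l$ commute, and use a linear combination that separates the joint eigenvalues. Hence (\ref{tls}) is tractable.

Nevertheless $\rho$ is large. Label the coordinates of $\R^N$ by $0$ and by the pairs $(i,l)$, $1\leq i,l\leq q$. Take $z_1=e_0$ and $u_i=e_i\otimes e_0+\sum_le_l\otimes e_{(i,l)}$. The form $T(u_i,u_j;z_1,\cdot\,)$ is represented by $\frac12(e_{(i,j)}+e_{(j,i)})$ for $i\neq j$, and by $e_0+e_{(i,i)}$ for $i=j$. So (F2) holds and $\rho\geq(q+1)/2$. For $q\geq2$ this structure is neither square nor regular. Thus admissibility cannot be dropped from Theorem \ref{thm:hard}, unless P${}={}$NP.
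\end{example}

\section{Conclusion}

The MTLS problem is the first case of a hierarchy indexed by the structure rank. Every fixed level of the hierarchy is solvable in polynomial time. Every admissible structure of large rank contains clique problems whose size is a fixed power of that rank. For classes of patterns of exact entries that are closed under permutations and submatrices, these two results give a complete dichotomy.

Several questions remain. The exponents $8$ and $160$ are presumably far from optimal. We have not classified tall structures that are not regular, nor problems in which the data must share the structure of the errors. It would also be useful to have a numerically stable global solver for small $\rho$, with a perturbation theory like the one available for MTLS \cite{lzs}.

\begin{thebibliography}{99}\small
\bibitem{ah} T. Ananyan, M. Hochster, Strength conditions, small subalgebras, and Stillman bounds in degree $\leq4$, arXiv:1810.00413.
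\bibitem{bab} J. Balogh, B. Bollob\'as, Unavoidable traces of set systems, Combinatorica 25 (2005), 633--643.
\bibitem{bar} A. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993), 1--13.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
\bibitem{beck} A. Beck, The matrix-restricted total least-squares problem, Signal Process. 87 (2007), 2303--2312.
\bibitem{bb} A. Beck, A. Ben-Tal, A global solution for the structured total least squares problem with block circulant matrices, SIAM J. Matrix Anal. Appl. 27 (2005), 238--255.
\bibitem{bdde} A. Bik, A. Danelon, J. Draisma, R. H. Eggermont, Universality of high-strength tensors, arXiv:2105.00016.
\bibitem{bjp} M. Bl\"aser, G. Jindal, A. Pandey, A deterministic PTAS for the commutative rank of matrix spaces, Theory Comput. 14 (2018), no. 3.
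\bibitem{bg} E. Bombieri, W. Gubler, Heights in Diophantine Geometry, Cambridge University Press, 2006.
\bibitem{bfs} J. F. Buss, G. S. Frandsen, J. O. Shallit, The computational complexity of some problems of linear algebra, J. Comput. System Sci. 58 (1999), 572--596.
\bibitem{forster} Centerpoints, Tverberg partitions and colorful choices via Forster decomposition, preprint, arXiv:2612.19446, 2026.
\bibitem{cm} A. Cohen, G. Moshkovitz, Partition and analytic rank are equivalent over large fields, Duke Math. J. 172 (2023), 2433--2470.
\bibitem{de} J. W. Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems, SIAM J. Numer. Anal. 24 (1987), 199--206.
\bibitem{gg} N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011), 1149--1165.
\bibitem{ggps} M. Gnazzo, N. Guglielmi, F. Poloni, S. Sicilia, Structured distance to singularity as a nonlinear system of equations, arXiv:2603.05419, 2026.
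\bibitem{ghs} G. H. Golub, A. Hoffman, G. W. Stewart, A generalization of the Eckart--Young--Mirsky matrix approximation theorem, Linear Algebra Appl. 88/89 (1987), 317--327.
\bibitem{gv} G. H. Golub, C. F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17 (1980), 883--893.
\bibitem{gp} D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005), 20--52.
\bibitem{kz} D. Kazhdan, T. Ziegler, On ranks of polynomials, Algebr. Represent. Theory 21 (2018), 1017--1021.
\bibitem{klv} E. Knill, R. Laflamme, L. Viola, Theory of quantum error correction for general noise, Phys. Rev. Lett. 84 (2000), 2525--2528.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982), 515--534.
\bibitem{lzs} Q. Liu, Q. Zhang, D. Shen, Condition numbers of the mixed least squares-total least squares problem: revisited, arXiv:2012.01666, 2020.
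\bibitem{ms} D. Malioutov, N. Slavov, Convex total least squares, arXiv:1406.0189, 2014.
\bibitem{mv} I. Markovsky, S. Van Huffel, Overview of total least-squares methods, Signal Process. 87 (2007), 2283--2302.
\bibitem{mos} T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965), 533--540.
\bibitem{nes} Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.
\bibitem{np} V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313, 2026.
\bibitem{rsw} I. Razenshteyn, Z. Song, D. P. Woodruff, Weighted low rank approximations with provable guarantees, Proc. STOC 2016, 250--263.
\bibitem{um} K. Usevich, I. Markovsky, Variable projection for affinely structured low-rank approximation in weighted 2-norms, arXiv:1211.3938.
\bibitem{vz} S. Van Huffel, H. Zha, The restricted total least squares problem: formulation, algorithm, and properties, SIAM J. Matrix Anal. Appl. 12 (1991), 292--309.
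\end{thebibliography}
\end{document}
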